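# Optimal Poison Budgets for Separating Many Classes under Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unlearnable examples work by making the training set linearly separable. Zhu, Yu and Gao proved that, for $N$ samples from $C$ classes in $[0,1]^d$, an $\ell_\infty$ poison budget $\rho$ achieves this against an adversarial training budget $\eta$ once the gap $\epsilon=\rho-\eta$ is of order $\sqrt{\log(NC)/d}$. We determine the true dependence on $C$ when a fraction $\alpha$ of the samples may remain misclassified. For $0<\eta<\rho$, with $\rho$ and $\alpha$ below absolute constants, the gap needed for the worst dataset satisfies
$$d\epsilon^2\asymp \log\frac1\alpha+\frac{\log C}{\log(2\rho/\eta)}.$$
We also find sharp constants as $\rho,\alpha\to0$ with $\log(1/\alpha)=o(d\epsilon^2)$. Class-wise poisons separate $\exp((2+o(1))d\epsilon^2)$ classes. Sample-wise poisons have the same exponent when $\eta/\rho\to1$, but separate $\exp((8/\pi+o(1))d\rho^2\log(\rho/\eta))$ classes when $\eta/\rho\to0$. The main lower bound turns an arbitrary poison into a feedback code. Finally, making a given separating poison robust costs an extra budget of at most $(C-1)\eta$, and the factor $C-1$ is optimal.

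## 1 Introduction

Unlearnable examples protect data by adding a small poison that a model learns in place of the real features (Huang et al. 2021). Such poisons often create a linear shortcut (Yu et al. 2022), and adversarial training is the standard defense (Tao et al. 2021).

Zhu, Yu and Gao (2024), cited below as ZYG, use the linear separability rate of a dataset to detect poisons. They also ask how much poison keeps a dataset separable under adversarial training. Their Theorem 6.2 shows that $\rho=4\eta$ suffices in high dimension, and their Theorem 6.3 shows that $\rho=\eta+O(\sqrt{\log(NC)/d})$ suffices. They leave tighter bounds as an open direction.

Both results use class-wise poisons, which add one fixed pattern to each class. Many practical poisons are sample-wise, and applications such as face recognition have a very large number of classes. Is the term $\log C$ necessary, or can a poison that looks at each image avoid it? If every sample must be separated, this term is hidden by $\log N$. A detector only measures a separability rate, so we allow an error fraction $\alpha$.

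The answer depends on the defense. With no adversarial training, a sample-wise budget of order $1/\sqrt d$ separates any number of classes at a fixed error. A positive defense budget limits the number of classes, and we determine this limit.

Our contributions are the following.

- **The optimal gap.** For small $\rho$ and $\alpha$, we determine the worst-case gap up to absolute constants, uniformly in $d$, $C$ and $0<\eta<\rho$ (Theorem 4.1).
- **Sharp constants.** As $\rho,\alpha\to0$ with $\log(1/\alpha)=o(d\epsilon^2)$, we find the first-order exponent of the number of separable classes. We do so for class-wise poisons at every ratio $\eta/\rho$, and for sample-wise poisons at both ends of the range (Theorem 4.2).
- **The cost of robustness for a given dataset.** The first assertion of ZYG's Theorem 6.3 is that any separating poison can be made robust with extra budget $\eta$. We show that the correct general bound is $(C-1)\eta$ (Theorem 5.1).

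## 2 Related work

**Linear separability of poisons.** The closest work is ZYG, whose random sign construction we reuse. Their lower bound, Theorem 6.4, assumes bounds on a regularized hinge loss and decreases with $C$. Zhu, Yu and Gao (2025) prove related sufficient conditions for watermarking poisoned data with a linear key. Liu, Chen and Zhang (2026) generate sample-wise poisons from a linear model. Sandoval-Segura et al. (2023) and Zhu et al. (2026) show that linear separability does not explain every unlearnable example. We know of no earlier lower bound on the separating budget that grows with $C$.

**Negative margins.** For two classes, separation after poisoning is a negative-margin problem. Montanari, Zhong and Zhou (2021) and Li, Schramm and Zhou (2024) study such problems for random data. They concern the number of samples, whereas we study the number of classes.

**Information embedding.** A sample-wise poison embeds a label in a known host, as in Costa (1983) and Chen and Wornell (2001). The idea of cancelling the host along the directions read by a linear decoder is due to Malvar and Florêncio (2003), and our sample-wise construction is an $\ell_\infty$ version of it. Merhav and Sabbag (2008) study optimal one-bit embedding for restricted detectors. Our lower bound borrows the feedback recursion of Schalkwijk and Kailath (1966) and uses it to prove impossibility. The constant $2/\pi$ enters through the argument behind the "$2/\pi$ theorem" for Boolean functions (O'Donnell 2014, Chapter 5).

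## 3 Notations and definitions

**Notations.** A dataset is a finite list $S=\{(x_i,y_i)\}_{i=1}^N$ in $[0,1]^d\times[C]$. We write $B=[-1,1]^d$, $B_2$ for the Euclidean unit ball, and $|\cdot|$ for the Euclidean norm. Logarithms are natural. Throughout, $\epsilon=\rho-\eta$.

A *poison of budget* $\rho$ replaces $x_i$ by $x_i+\delta_i$ with $\delta_i\in\rho B$. It is *class-wise* if $\delta_i$ depends only on $y_i$. General poisons are called *sample-wise*. As in ZYG, perturbed points are not clipped; Remark 4.5 treats poisons that must stay in $[0,1]^d$.

A linear model has scores $F_y(x)=\langle w_y,x\rangle+b_y$. Its decision regions are $D_y=\{x:F_y(x)>F_j(x)\text{ for all }j\ne y\}$.

**Definition 3.1 (Separating poison).** A poison is *$(\eta,\alpha)$-separating* if some linear model satisfies $x_i+\delta_i+\eta B\subset D_{y_i}$ for all but at most $\alpha N$ indices $i$.

For $\eta=0$, this says that the linear separability rate is at least $1-\alpha$. For $\alpha=0$, it says that the adversarial training set is linearly separable.

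**Definition 3.2 (Number of separable classes).** Let $C_{\rm sw}(d,\rho,\eta,\alpha)$ be the supremum of all $C$ such that every dataset with $C$ classes has an $(\eta,\alpha)$-separating poison of budget $\rho$. Define $C_{\rm cw}$ in the same way with class-wise poisons.

Our hard dataset is $U=\{0,1\}^d\times[C]$, in which the image carries no information about the label.

## 4 Criteria of the poison and defense budgets for many classes

### 4.1 Main results

**Theorem 4.1.** *There are absolute constants $c_1,c_2,\rho_0,\alpha_0>0$ with the following property. Let $d\ge1$, $C\ge2$, $0<\eta<\rho\le\rho_0$ and $0<\alpha\le\alpha_0$. Put*
$$\Lambda=\log\frac1\alpha+\frac{\log C}{\log(2\rho/\eta)}.$$

*(a) If $d\epsilon^2\ge c_2\Lambda$, every dataset has an $(\eta,\alpha)$-separating poison of budget $\rho$.*

*(b) If $d\epsilon^2\le c_1\Lambda$, the dataset $U$ has no such poison.*

**Theorem 4.2.** *Consider any sequence of parameters with $0<\eta<\rho\to0$, $\alpha\to0$ and $\log(1/\alpha)=o(d\epsilon^2)$.*

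*(a) $\log C_{\rm cw}=(2+o(1))\,d\epsilon^2$.*

*(b) If $\eta/\rho\to1$, then $\log C_{\rm sw}=(2+o(1))\,d\epsilon^2$.*

*(c) If $\eta/\rho\to0$, then $\log C_{\rm sw}=(8/\pi+o(1))\,d\rho^2\log(\rho/\eta)$.*

The impossibility statements in both theorems hold on $U$, and for every classifier with convex decision regions. The proofs are given in Appendices A.1–A.5.

The dataset $U$ is exponentially large and repeats images with different labels. The next result, proved in Appendix A.6, transfers the sample-wise lower bounds to random datasets of polynomial size.

**Proposition 4.3.** *Let $S$ consist of $N\ge cC(C+d)^2/\alpha$ independent uniform samples from $U$, where $c$ is a sufficiently large absolute constant. With probability at least $1-e^{-\alpha N/8}$, if $S$ has an $(\eta,\alpha)$-separating poison of budget $\rho$, then $U$ has an $(\eta,2\alpha)$-separating poison of budget $\rho$.*

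The images in $S$ are distinct with probability at least $1-N^22^{-d}$.

**Remark 4.4.** When $\rho/\eta$ is bounded, the term $\sqrt{\log C/d}$ in ZYG's gap is necessary, even for sample-wise poisons. When $\rho/\eta$ is large, it can be divided by $\sqrt{\log(\rho/\eta)}$, and by no larger order. Only sample-wise poisons achieve this gain.

**Remark 4.5 (Valid images).** Suppose poisoned images must lie in $[0,1]^d$. The points $(1-\rho)x+\rho u$, with $u\in[0,1]^d$, are valid poisoned versions of $x$. For binary $x$ there are no others. After an affine rescaling, the sample-wise statements of Theorems 4.1 and 4.2 therefore hold with
$$(\rho,\eta)\quad\text{replaced by}\quad\Big(\frac{\rho}{2(1-\rho)},\frac{\eta}{1-\rho}\Big).$$
The relevant gap is then $\rho/2-\eta$.

### 4.2 Ideas of the proofs

**Constructions.** The class-wise poison treats the image as noise. The sample-wise poison instead cancels the image in a random subspace of dimension about $(8/\pi)d\rho^2$. It then writes a codeword in that subspace. Each dimension holds roughly $\rho/\eta$ levels that survive the defense.

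**Lower bounds.** We construct one probability measure that gives each of at least $C/2$ disjoint regions mass at least $e^{-R}$. This forces $C\le2e^R$.

A convex region contains every weighted average of its poisoned points. We average independent poisoned points with geometrically decreasing weights, and send the poison of each term as a small shift of the later terms. After order $\log(\rho/\eta)$ terms, the unsent part is smaller than $\eta$. Each term costs order $d\rho^2$ in relative entropy, and the defense budget absorbs the remainder.

Binary images cause two difficulties. A poison can depend strongly on single pixels, which would spoil the constant $2/\pi$. Also, shifts of a bounded distribution can have infinite relative entropy. We handle the first by one linear change of variables and the second by a smoothed reference density.

## 5 Making a given poison robust

We now compare the budgets needed for one fixed dataset.

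**Theorem 5.1.** *Let $C\ge2$ and $\rho_1,\eta\ge0$.*

*(a) If $S$ has a $(0,\alpha)$-separating poison of budget $\rho_1$, then it has an $(\eta,\alpha)$-separating poison of budget $\rho_1+(C-1)\eta$. It also has a class-wise one of budget $(C-1)(\rho_1+\eta)$.*

*(b) If $(C-1)(\rho_1+\eta)<1/2$, then in every dimension and for $\alpha=0$, neither budget in (a) can be decreased by any fixed positive amount.*

The proof is given in Appendix A.7.

**Remark 5.2.** The first assertion of ZYG's Theorem 6.3 is thus correct for two classes and false for every $C\ge3$. Their proof treats class-wise sign patterns classified by those same patterns. It is valid in that case, so their bound $O(\sqrt{\log(NC)/d})$ is unaffected.

## 6 Conclusion

For small poison budgets and errors, we have determined how the worst-case separating budget depends on the number of classes. Class-wise poisons are asymptotically optimal when the defense budget approaches the poison budget. Against a much weaker defense, sample-wise poisons gain a factor $(4/\pi)\log(\rho/\eta)$ in $\log C$.

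**Limitations and future work.** Our results concern linear separability and do not bound the test accuracy of trained deep networks. The constants $\rho_0$ and $\alpha_0$ are not optimized. For a fixed ratio $\eta/\rho\in(0,1)$, we obtain the order of $\log C_{\rm sw}$ but not its leading constant. The lower bounds use convexity and do not cover two-layer detectors.

## Appendix A: Proofs

In A.1–A.5 we apply the map $x\mapsto2x-\mathbf 1$, which doubles all budgets. Thus the data lie in $B$ and $U=\{\pm1\}^d\times[C]$. The constants $2$ and $8/\pi$ become $1/2$ and $2/\pi$.

Write $\lambda=\eta/\rho$ and $\mu=\sqrt{2/\pi}$. Let $X$ be uniform on $\{\pm1\}^d$. We use the following published results.

- **Convex concentration** (Talagrand 1995). For closed convex $L$, $\mathbb E\exp(\operatorname{dist}(X,L)^2/16)\le1/\mathbb P(X\in L)$, where the distance is Euclidean.
- **Berry–Esseen bounds** (see Chen, Goldstein and Shao 2011, Chapter 3). For a unit vector $u$, the law of $\langle u,X\rangle$ is within $\|u\|_\infty$ of $N(0,1)$ in Kolmogorov distance. It is within $3\|u\|_\infty$ in Wasserstein-1 distance.
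- **Symmetrization and contraction** (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). For a $k\times d$ standard Gaussian matrix $G$, these give
$$\mathbb E\sup_{|a|=1}\big|\|G^Ta\|_1-\mu d\big|\le4\sqrt{kd}.$$
This is the standard estimate for Euclidean sections of $\ell_1^d$ (cf. Figiel, Lindenstrauss and Milman 1977).

### A.1 Constructions

The first lemma is ZYG's construction with an error fraction and explicit constants.

**Lemma A.1.** *Every dataset has a class-wise $(\eta,\alpha)$-separating poison of budget $\rho$ if*
$$\epsilon\sqrt d\ge\sqrt{2\log(2/\alpha)}+(1+\epsilon)\sqrt{2\log(2C/\alpha)}.$$

*Proof.* Choose independent uniform sign vectors $s_1,\dots,s_C$. Use the poison $\rho s_y$ and the scores $F_y(x)=\langle s_y,x\rangle$. Since $\langle s_y-s_j,s_y\rangle=\|s_y-s_j\|_1$, a sample $(x,y)$ succeeds exactly when $\langle s_y-s_j,x+\epsilon s_y\rangle>0$ for all $j\ne y$.

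Put $\theta=\epsilon d-\sqrt{2d\log(2/\alpha)}$. Hoeffding's inequality gives $\mathbb P(\langle s_y,x+\epsilon s_y\rangle\le\theta)\le\alpha/2$. Conditionally on $s_y$, it also gives, for $j\ne y$,
$$\mathbb P(\langle s_j,x+\epsilon s_y\rangle\ge\theta)\le e^{-\theta^2/(2(1+\epsilon)^2d)}\le\frac{\alpha}{2C}.$$
The expected fraction of failures is therefore at most $\alpha$. ∎

**Lemma A.2.** *Let $0<\gamma\le1/4$ and $\rho\le\gamma/16$. Let $k\ge1$ be an integer with*
$$\sqrt k+\sqrt{2\log(2/\alpha)}\le(1-2\gamma)\mu\rho\sqrt d.$$
*If $C\le(\gamma\rho/(3\eta))^k$, every dataset has an $(\eta,\alpha)$-separating poison of budget $\rho$. For $\eta=0$, every $C$ is allowed.*

*Proof.* Let $G$ be a $k\times d$ standard Gaussian matrix. The support function of $GB$ is $a\mapsto\|G^Ta\|_1$, and $16\sqrt{kd}\le\gamma\mu d$. By Markov's inequality, with probability at least $3/4$,
$$(1-\gamma)\mu d\,B_2^k\subset GB\subset(1+\gamma)\mu d\,B_2^k.$$
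For each $x\in B$, Gaussian concentration gives $|Gx|\le(1-2\gamma)\mu\rho d$ except with probability $\alpha/2$. So, with probability at least $1/2$, this bound holds for all but an $\alpha$ fraction of the samples. Fix $G$ with both properties.

By the volume bound for maximal packings, the ball $\gamma\mu\rho d\,B_2^k$ contains points $c_1,\dots,c_C$ at pairwise distances greater than $2(1+\gamma)\mu\eta d$. For each sample satisfying the bound above, $|c_y-Gx|\le(1-\gamma)\mu\rho d$. Hence some $\delta\in\rho B$ solves $G(x+\delta)=c_y$.

A perturbation in $\eta B$ moves $G(x+\delta)$ by at most $(1+\gamma)\mu\eta d$, so $c_y$ remains the unique nearest codeword. Nearest-codeword decoding is the linear model $F_y(x)=\langle c_y,Gx\rangle-|c_y|^2/2$. ∎

### A.2 Reduction to convex sets

Suppose $U$ has an $(\eta,\alpha)$-separating poison of budget $\rho$. Let $K_y$ be the convex hull of the successful poisoned points of class $y$. By convexity, $K_y+\eta B\subset D_y$, so these sets are disjoint.

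Call a class *good* if at most a $2\alpha$ fraction of it fails. At least $C/2$ classes are good, and each good class satisfies
$$\mathbb P(X\in K_y+\rho B)\ge1-2\alpha.\tag{1}$$

The next lemma uses a standard lower bound for Rademacher tails (cf. Montgomery-Smith 1990), whose proof we include.

**Lemma A.3.** *If $C\ge2$ and $0\le\epsilon\le1/2$, then $\alpha\ge e^{-d\epsilon^2}/288$.*

*Proof.* We may assume $\alpha<1/2$. The two classes with the smallest failure rates are good; call them 1 and 2. There are $u\ne0$ and $\theta$ such that $\langle u,\cdot\rangle>\theta$ on $K_1+\eta B$ and $\langle u,\cdot\rangle<\theta$ on $K_2+\eta B$. By exchanging the classes, we may assume $\theta\ge0$.

Every successful $x$ of class 1 has $\langle u,x\rangle>-\epsilon\|u\|_1$. Thus $E=\{x:\langle u,x\rangle\le-\epsilon\|u\|_1\}$ satisfies $\mathbb P(X\in E)\le2\alpha$.

Let $\xi$ have independent sign coordinates with means $-\epsilon\operatorname{sign}(u_i)$. The variable $V=-\langle u,\xi\rangle-\epsilon\|u\|_1$ is centered. Each sign has kurtosis at most $(1+3\epsilon^2)/(1-\epsilon^2)\le3$, so $\mathbb EV^4\le3(\mathbb EV^2)^2$.

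Hölder's inequality gives $\mathbb EV_+=\frac12\mathbb E|V|\ge(\mathbb EV^2/12)^{1/2}$. Hence $\mathbb P(\xi\in E)\ge1/12$. Applying Cauchy–Schwarz to the likelihood ratio gives $1/144\le(1+\epsilon^2)^d\,\mathbb P(X\in E)$. ∎

**Lemma A.4.** *Let $\alpha\le1/10$, and let $L$ be compact and convex with $\mathbb P(X\in L)\ge1-2\alpha$. Then $\frac16B_2\subset L$. The function $t(x)=6\operatorname{dist}(x,L)$ satisfies $\mathbb Et(X)^2\le1440\alpha$, and each moment of $t(X)$ is bounded by an absolute constant.*

*Proof.* If the inclusion fails, then $L\subset\{x:\langle u,x\rangle\le1/6\}$ for some unit vector $u$. By symmetry, $\mathbb P(|\langle u,X\rangle|\le1/6)\ge3/5$.

If some $|u_i|>1/6$, conditioning on the other coordinates bounds this probability by $1/2$. Otherwise, Berry–Esseen bounds it by $1/(3\sqrt{2\pi})+1/3<1/2$. Both cases are contradictions.

Convex concentration gives $\mathbb Ee^{t(X)^2/576}\le1/(1-2\alpha)$. This bounds all moments, and Jensen's inequality gives the stated second moment. ∎

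### A.3 Lower bound for comparable budgets

**Lemma A.5.** *Let $r\to0$ and $dr^2\to\infty$. There is $\kappa=\kappa(r)>0$ such that, uniformly over convex $D$ and $v\in rB$ with $\mathbb P(X+v\in D)\ge4/5$,*
$$\mathbb P(\kappa X\in D)\ge\exp\big(-(\tfrac12+o(1))dr^2\big).$$

*Proof.* Let $L=\operatorname{conv}\{x\in\{\pm1\}^d:x+v\in D\}$. Put $\theta=r^{1/4}$ and $\kappa=1-\theta-r$. Let $\xi$ have independent sign coordinates with mean vector $v/\kappa$, and set
$$Z=(\kappa\xi-v)/(1-\theta).$$
The coordinates of $Z$ are independent and centered, with $1-4r\le|Z_i|\le1$.

Given $Z$, draw independent signs $X_i$ with means $Z_i$. The resulting $X$ is uniform. For every unit vector $u$, the conditional variance of $\langle u,X\rangle$ is at most $8r$.

If $\operatorname{dist}(Z,L)>\theta/6$, a separating hyperplane and Chebyshev's inequality give $\mathbb P(X\in L\mid Z)\le288\sqrt r$. Hence $\operatorname{dist}(Z,L)\le\theta/6$ with probability at least $3/4$ once $r$ is small. On this event, Lemma A.4 gives
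$$(1-\theta)Z\in(1-\theta)L+\tfrac\theta6B_2\subset L,$$
and therefore $\kappa\xi\in D$.

The log-likelihood ratio of $\xi$ against uniform signs is $\sum_i\log(1+\xi_iv_i/\kappa)$. Its mean is at most $(\frac12+o(1))dr^2$ and its variance is $O(dr^2)$. So it is at most $(\frac12+o(1))dr^2$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and changing measure proves the claim. ∎

**Proposition A.6.** *Suppose $U$ has an $(\eta,\alpha)$-separating poison of budget $\rho$, with $\alpha\le1/10$ and $d\epsilon^2\to\infty$.*

*(a) If the poison is class-wise and $\epsilon\to0$, then $\log C\le(\frac12+o(1))d\epsilon^2$.*

*(b) If $\epsilon/\lambda\to0$, then $\log C\le(\frac12+o(1))d\epsilon^2/\lambda^2$.*

*Proof.* (a) Let $v_y$ be the pattern of class $y$. Since $-\lambda v_y\in\eta B$, each successful $x$ satisfies $x+(1-\lambda)v_y\in D_y$. Apply Lemma A.5 with $r=\epsilon$ to the disjoint regions of the good classes, and sum the probabilities.

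(b) For a good class, (1) and Lemma A.4 give $0\in K_y+\rho B$. Choose $p\in K_y\cap\rho B$. If $x+\delta$ is a successful poisoned point, then
$$\lambda x+(1-\lambda)p=\lambda(x+\delta)+(1-\lambda)p-\lambda\delta\in K_y+\eta B.$$
Apply Lemma A.5 to the disjoint sets $(K_y+\eta B)/\lambda$, with $v=(1-\lambda)p/\lambda$ and $r=\epsilon/\lambda$. ∎

### A.4 Lower bound for small defense budgets

Fix an integer $m\ge10$, and let $\nu$ be the probability density proportional to $(1-z^2)_+^m$. Beta integrals give its variance and Fisher information:
$$s^2=\frac1{2m+3},\qquad J=\frac{m(2m+1)}{m-1}.$$
In particular, $Js^2\to1$ as $m\to\infty$. Define
$$\omega(z)=\frac1{\pi\cosh z},\qquad f=\frac{\nu+\rho^3\omega}{1+\rho^3},\qquad\varphi=-\log f.$$
We write $H$ for differential entropy.

**Lemma A.7.** *Let $\zeta\sim\nu$ and $\rho\to0$, with $m$ fixed. Then*
$$\mathbb E\varphi'(\zeta)=0,\qquad\mathbb E\zeta\varphi'(\zeta)=1+O(\rho),\qquad\mathbb E\varphi''(\zeta)=J+o(1).$$
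*Both $\varphi'(\zeta)$ and $\varphi''(\zeta)$ have bounded second moments. For any random variable $u$ with $\mathbb E|u|^3=O(\rho^3)$, possibly dependent on $\zeta$,*
$$\mathbb E\varphi(\zeta+u)-H(\nu)\le\mathbb E\varphi'(\zeta)u+\tfrac12\mathbb E\varphi''(\zeta)u^2+o(\rho^2).\tag{2}$$

*Proof.* For $k\le3$, we have $|\nu^{(k)}|=O(\nu^{1-k/m})$ and $|\omega^{(k)}|=O(\omega)$. Also, $\omega$ is bounded below on $[-1,1]$. It follows that $|f^{(k)}|/f$, and hence $|\varphi^{(k)}|$, is $O((\nu+\rho^3)^{-k/m})$ everywhere.

On $(-1,1)$ this bound is $O((1-z^2)^{-k})$, which gives the second-moment bounds. Dominated convergence gives $\mathbb E\varphi''(\zeta)\to\mathbb E(-\log\nu)''(\zeta)=J$. Symmetry gives $\mathbb E\varphi'(\zeta)=0$.

Since $\int z\varphi'f=1$ and $\nu=(1+\rho^3)f-\rho^3\omega$, we obtain $\mathbb E\zeta\varphi'(\zeta)=1+O(\rho^{3-3/m})$.

Finally, $f\ge\nu/(1+\rho^3)$ gives $\mathbb E\varphi(\zeta)\le H(\nu)+\rho^3$. The expected third-order Taylor remainder is $O(\rho^{3-9/m})=o(\rho^2)$. This proves (2). ∎

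**Proposition A.8.** *Fix $\alpha\in(0,1/10]$. Suppose $U$ has an $(\eta,\alpha)$-separating poison of budget $\rho$, where $\rho\to0$, $0<\lambda\to0$ and $d\rho^2\to\infty$. Then*
$$\log C\le\big((\mu+76\sqrt\alpha)^2+o(1)\big)\,d\rho^2\log(1/\lambda).$$

*Proof.* Fix $m\ge10$, $q\in(1/2,1)$ and $\tau,\gamma\in(0,1/4)$. Implied constants may depend on these four numbers, but not on the class. Let $K=K_y$ for a good class, and put $L=K+\rho B$.

**Step 1: A map into $K$.** Let $t$ be as in Lemma A.4. Since $0\in L$, there is $p\in K\cap\rho B$. Since $\frac16B_2\subset L$, every sign vector $x$ lies in $L+t(x)L=(1+t(x))L$. Choose $\delta(x)$ with
$$x+\delta(x)\in(1+t(x))K,\qquad\|\delta(x)\|_\infty\le\rho(1+t(x)).$$
Then $h=\delta-(1+t)p$ satisfies
$$x+h(x)\in(1+t(x))(K-p),\qquad\|h(x)+p\|_\infty\le\rho(1+2t(x)).\tag{3}$$

From now on, $h$ and $t$ denote the multilinear extensions of their values on $\{\pm1\}^d$. Their values at $z\in B$ are averages over independent signs with mean vector $z$. By convexity, (3) holds on all of $B$.

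Let $Z\sim\nu^{\otimes d}$. By Jensen's inequality, the moments of $t(Z)$ are at most those of $t(X)$. Lemma A.4 gives $\|t(X)\|_{L^2}\le38\sqrt\alpha$ and $\|t(X)\|_{L^2}\le12$. In particular, $\operatorname{Var}h_i(X)\le(25\rho)^2$.

**Step 2: Removing the large linear coefficients.** Define a matrix $M$ by setting $M_{ij}=\mathbb Eh_i(X)X_j$ if this number exceeds $\tau\rho$ in absolute value, and $M_{ij}=0$ otherwise. By Parseval's identity, each row of $M$ has Euclidean norm at most $25\rho$. Its $\ell_1$ norm is therefore at most $625\rho/\tau$.

Let $\ell$ be the vector of the remaining linear coefficients of $h_i$, so $\|\ell\|_\infty\le\tau\rho$. By (3), Cauchy–Schwarz and the Wasserstein Berry–Esseen bound,
$$|\ell|^2=\mathbb E(h_i(X)+p_i)\langle\ell,X\rangle\le\rho(\mu|\ell|+3\tau\rho)+76\sqrt\alpha\,\rho|\ell|.$$
Hence $|\ell|\le\beta\rho$, where $\beta=\mu+76\sqrt\alpha+\sqrt{3\tau}$.

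Put $A=I+M$. For small $\rho$, it is invertible and $\|A^{-1}\|_{\infty\to\infty}\le1+O(\rho)$. Define $g(z)=A^{-1}(h(z)-h(0)-Mz)$. Then
$$z+h(z)=A(z+g(z))+h(0).\tag{4}$$
We have $\mathbb Eg(Z)=0$ and $\|g(z)\|_\infty=O(\rho)(1+t(z))$.

The multilinear monomials in $Z$ are orthogonal, and those of degree $k$ have second moment $s^{2k}$. So each coordinate of $h(Z)-h(0)-MZ$ has second moment at most $s^2\beta^2\rho^2+625s^4\rho^2$. Minkowski's inequality gives
$$\mathbb Eg_i(Z)^2\le\sigma^2:=(1+O(\rho))\,s^2\rho^2(\beta^2+625s^2).\tag{5}$$

**Step 3: The feedback recursion.** Let $Z_0,\dots,Z_T$ be independent copies of $Z$, and set $a_n=\gamma(1-q)q^n/13$. Define
$$\Delta_0=0,\qquad\Delta_{n+1}=q\Delta_n+g(Z_n)/q,\qquad u_n=(1-q^2)\Delta_n.$$
The shift $u_n$ depends only on $Z_0,\dots,Z_{n-1}$. Independence and (5) give
$$\mathbb Eu_{n,i}^2\le(q^{-2}-1)\sigma^2.\tag{6}$$
By Minkowski's inequality, $\mathbb E\|\Delta_n\|_\infty^k=O(\rho^k)$ for $k\le4$, uniformly in $n$.

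With sums over $0\le n\le T$, put
$$V=\sum_na_n(Z_n+u_n),\qquad c_*=p+\Big(\sum_na_n\Big)h(0),\qquad W=AV+c_*.$$
The identity $a_{n+1}\Delta_{n+1}-a_n\Delta_n=a_n(g(Z_n)-u_n)$ telescopes. Together with (4), it gives
$$W=p+\sum_na_n(Z_n+h(Z_n))-a_{T+1}A\Delta_{T+1}.\tag{7}$$

By Markov's inequality, $\sum_na_n(1+t(Z_n))\le1$ with probability at least $1-\gamma$. On this event, (3) and $0\in K-p$ show that the first two terms of (7) sum to a point of $K$.

The last term has expected $\ell_\infty$ norm $O(\rho q^T)$. We can therefore choose
$$T=\frac{\log(1/\lambda)}{\log(1/q)}+O(1),$$
independently of the class, so that this term lies in $\eta B$ with probability at least $1-\gamma$. Thus
$$\mathbb P(W\in K+\eta B)\ge1-2\gamma.\tag{8}$$

**Step 4: The relative entropy cost.** Define
$$u_*=(MV+c_*)/a_0,\qquad Y_0=Z_0+u_*,\qquad Y_n=Z_n+u_n\quad(n\ge1).$$
Since $u_0=0$, we have $W=\sum_na_nY_n$.

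The map $(Z_n)\mapsto(Z_n+u_n)$ is a triangular bijection with Jacobian one. The further map to $(Y_n)$ is affine with determinant $\det A>0$. Therefore the relative entropy of $(Y_n)$ with respect to $f^{\otimes d(T+1)}$ is
$$\mathcal D=\sum_{n,i}\big(\mathbb E\varphi(Y_{n,i})-H(\nu)\big)-\log\det A.\tag{9}$$

For $n\ge1$, the shift $u_n$ is independent of $Z_n$. By (2) and (6), each such summand is at most
$$\tfrac12J(q^{-2}-1)\sigma^2+o(\rho^2).$$

For $n=0$, we have $\|u_*\|_\infty=O(\rho)(1+\|V\|_\infty)$, whose fourth moment is $O(\rho^4)$. By Cauchy–Schwarz, the second-order terms in (2) total $O(d\rho^2)$.

For the first-order terms, let $\psi=(\varphi'(Z_{0,i}))_{i\le d}$ and $\bar u=\sum_na_nu_n$. The vector $u_*$ is the sum of $MZ_0$, $M\bar u/a_0$, and a vector independent of $Z_0$. The coordinates of $\psi$ are independent and centered with bounded variance, so the third part contributes zero. Lemma A.7 and the row bounds on $M$ give
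$$\mathbb E\langle\psi,MZ_0\rangle=(1+O(\rho))\operatorname{tr}M=\operatorname{tr}M+O(d\rho^2),$$
$$|\mathbb E\langle\psi,M\bar u\rangle|\le\big(\mathbb E|M^T\psi|^2\,\mathbb E|\bar u|^2\big)^{1/2}=O(d\rho^2).$$

Every eigenvalue of $M$ has modulus $O(\rho)$, so $\log\det A=\operatorname{tr}M+O(d\rho^2)$. The traces cancel in (9). We obtain
$$\mathcal D\le(\Gamma+o(1))\,d\rho^2\log(1/\lambda),\qquad\Gamma=Js^2\,\frac{q^{-2}-1}{2\log(1/q)}\,(\beta^2+625s^2).$$

**Step 5: Counting the classes.** Let $Q$ be the law of $\sum_na_nY_n^\circ$, where all coordinates of all $Y_n^\circ$ are independent with density $f$. This measure does not depend on the class. Data processing and (8) give
$$(1-2\gamma)\log\frac1{Q(K+\eta B)}\le\mathcal D+\log2.$$
There are at least $C/2$ disjoint sets of this form. Hence
$$\limsup\frac{\log C}{d\rho^2\log(1/\lambda)}\le\frac{\Gamma}{1-2\gamma}.$$
Now let $m\to\infty$, $q\to1$ and $\tau,\gamma\to0$. The right side tends to $(\mu+76\sqrt\alpha)^2$. ∎

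### A.5 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* (a) If $\rho/\eta<288$, then $\log(2C/\alpha)=O(\Lambda)$, and Lemma A.1 applies for large $c_2$.

Otherwise, $\rho/(12\eta)\ge\sqrt{2\rho/\eta}$. Apply Lemma A.2 with $\gamma=1/4$ and $k=\lceil2\log C/\log(2\rho/\eta)\rceil=O(\Lambda)$. Its hypotheses hold for small $\rho_0$ and large $c_2$.

(b) Suppose $U$ has such a poison. For small $\alpha_0$, Lemma A.3 gives $d\epsilon^2\ge\frac12\log(1/\alpha)$. In particular, decreasing $\alpha_0$ makes $d\epsilon^2$ larger than any prescribed absolute constant.

Proposition A.8, applied with error $1/10$, supplies an absolute $\lambda_0\in(0,1/2]$ such that $\log C=O(d\rho^2\log(1/\lambda))$ whenever $\lambda\le\lambda_0$, $\rho$ is small enough and $d\rho^2$ is large enough. In this range, $\rho\le2\epsilon$.

For $\lambda>\lambda_0$, decrease $\rho_0$ and $\alpha_0$ so that Proposition A.6(b) gives $\log C\le d\epsilon^2/\lambda_0^2$.

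In both cases, $\log C=O(d\epsilon^2\log(2/\lambda))$. Thus $\Lambda=O(d\epsilon^2)$, which proves (b). ∎

*Proof of Theorem 4.2.* The assumptions imply $d\epsilon^2\to\infty$. Lemma A.1 gives
$$\log C_{\rm sw}\ge\log C_{\rm cw}\ge(\tfrac12-o(1))d\epsilon^2.$$
Proposition A.6 gives the matching bounds in (a) and (b).

For (c), fix $\gamma$. Lemma A.2 permits $k=((1-2\gamma)^2\mu^2-o(1))d\rho^2$, and gives $\log C_{\rm sw}\ge k(\log(1/\lambda)-O(1))$. Let $\gamma\to0$.

Conversely, the error is eventually below any fixed $\alpha'\in(0,1/10]$. Apply Proposition A.8 with $\alpha'$, and let $\alpha'\to0$. Both bounds have constant $\mu^2=2/\pi$. Returning to $[0,1]^d$ multiplies each constant by four. ∎

### A.6 Proof of Proposition 4.3

We count sign patterns in the manner of Goldberg and Jerrum (1995). The bound we need is that $n$ polynomials of degree at most $D$ in $P$ real variables realize at most $(O(nD))^P$ sign patterns (Warren 1968; Pollack and Roy 1993).

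For a model $F$, let $E_F\subset U$ consist of the pairs $(x,y)$ for which no $\delta\in\rho B$ satisfies $x+\delta+\eta B\subset D_y$. Membership in $E_F$ is infeasibility of a system of $C-1+2d$ strict or weak linear inequalities in $\delta$. Treat the numbers $\|w_y-w_j\|_1$ as additional free parameters. The coefficients of the system are then affine in $O(C(C+d))$ parameters.

By Motzkin's transposition theorem and Cramer's rule, feasibility is determined by the signs of the minors of the augmented coefficient matrix. Over all pairs in $U$, these are $e^{O(C+d)}$ polynomials of degree at most $d+1$. Hence there are at most $\exp(O(C(C+d)^2))$ distinct sets $E_F$.

If $E_F$ has density greater than $2\alpha$, Chernoff's inequality shows that it contains at most $\alpha N$ samples with probability at most $e^{-\alpha N/4}$. A union bound completes the proof. ∎

### A.7 Proof of Theorem 5.1

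(a) Let $F$ be the model witnessing the given poison $(\delta_i)$. Define
$$\Phi(w)=\sum_j\|w-w_j\|_1,\qquad v_y=\sum_{j\ne y}\operatorname{sign}(w_y-w_j).$$
Then $\|v_y\|_\infty\le C-1$. Apply the subgradient inequality to each term $j\ne y$ of $\Phi$, and keep the term $j=y$ exactly. This gives
$$\Phi(w_k)\ge\Phi(w_y)+\langle v_y,w_k-w_y\rangle+\|w_k-w_y\|_1.$$

For $r\ge0$, define a new model by $F'_y=F_y-r\Phi(w_y)$. If $z\in D_y$, $\xi\in rB$ and $k\ne y$, then
$$(F'_y-F'_k)(z+rv_y+\xi)\ge(F_y-F_k)(z)+r\|w_y-w_k\|_1+\langle w_y-w_k,\xi\rangle>0.$$
Apply this to each correctly classified point $z=x_i+\delta_i$.

With $r=\eta$, the poison $\delta_i+\eta v_{y_i}$ is $(\eta,\alpha)$-separating. With $r=\rho_1+\eta$, the vector $-\delta_i$ can be absorbed into $\xi$, so the class-wise poison $rv_{y_i}$ is also $(\eta,\alpha)$-separating.

(b) Take a small $\theta>0$, and let class $y$ consist of all points
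$$(\tfrac12+y\theta\pm\rho_1,\ x'),\qquad x'\in\{0,1\}^{d-1}.$$
A poison of budget $\rho_1$ moves the first coordinate to $\frac12+y\theta$, after which the classes are linearly separable.

Consider an $(\eta,0)$-separating poison of budget $\rho$. We may assume $\rho\le1/2$, since both claimed bounds are smaller. Let $K_y$ be the convex hull of poisoned class $y$, and let $I_y$ be its intersection with the line $\{(z,\frac12,\dots,\frac12):z\in\mathbb R\}$.

If each vertex of $[0,1]^{d-1}$ is moved by at most $1/2$ in $\ell_\infty$, the convex hull of the moved vertices contains the center of the cube. Indeed, for any direction $u$, the vertex maximizing $\langle u,\cdot\rangle$ remains on the nonnegative side of the center. Hence $I_y$ contains a point within $\rho$ of each of the two numbers $\frac12+y\theta\pm\rho_1$.

The intervals $I_y+[-\eta,\eta]$ are disjoint, so consecutive intervals $I_y$ are more than $2\eta$ apart. The leftmost has right endpoint at least $\frac12+\theta+\rho_1-\rho$. The rightmost has left endpoint at most $\frac12+C\theta-\rho_1+\rho$. Therefore
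$$2(\rho-\rho_1)+(C-1)\theta>2(C-1)\eta.$$

If the poison is class-wise, each $I_y$ has length $2\rho_1$, and its center is within $\rho$ of $\frac12+y\theta$. Consecutive centers are more than $2(\rho_1+\eta)$ apart, so
$$2\rho+(C-1)\theta>2(C-1)(\rho_1+\eta).$$
Letting $\theta\to0$ proves that both budgets in (a) are optimal. ∎
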